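# A Tight Trade-off for Constant-Space Bandits under Oblivious Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Liau, Price, Song and Yang showed that $O(1)$ words of space suffice for regret $O\big(\sum_i \frac1{\Delta_i}\log\frac{\Delta_i}{\Delta}\log T\big)$ in a $K$-armed bandit with i.i.d. rewards, gaps $\Delta_i$ and smallest gap $\Delta$. We remove the factor $\log(\Delta_i/\Delta)$ and relax the i.i.d. assumption. If an oblivious adversary corrupts the rewards by an unknown total amount $C$, then for any $\gamma\in(0,1]$, $O(1)$ words suffice for regret
$$O\Big(\frac1\gamma\sum_i\frac{\log T}{\Delta_i}+C\log^{\gamma}T\Big).$$
The second term can be reduced to $O(C)$ at the cost of a factor $\log\log(1/\Delta_i)$ in the first. We prove that the trade-off between the two terms is tight in the worst case, even for algorithms with $K^{0.99}$ bits. In particular, the bound $O(\sum_i\log T/\Delta_i+C)$, which holds with linear space, is impossible in small space.

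## 1 Introduction

A bandit algorithm pulls one of $K$ arms in each of $T$ steps and sees only the reward of that arm. Its regret is the expected reward it loses by not always pulling the best arm. Write $*$ for the best arm, which we assume is unique, $\Delta_i$ for the gap between its mean and that of arm $i$, and $\Delta=\min_{i\ne *}\Delta_i$.

For i.i.d. rewards, UCB has regret $O(\sum_{i\neq*}\log T/\Delta_i)$ and stores statistics for every arm (Auer et al., 2002). Liau et al. (2018) reduced the space to $O(1)$ words, losing a factor $\log(\Delta_i/\Delta)$ on arm $i$. They conjectured that a factor $\log(\Delta_i/\Delta)/\log\log(\Delta_i/\Delta)$ is unavoidable.

Their algorithm also depends heavily on the i.i.d. assumption. It explores and then commits, so a short disturbance during exploration can cause linear regret. With linear space this can be avoided: if the rewards are corrupted by a total of $C$, Tsallis-INF has regret $O(\sum_{i\ne*}\log T/\Delta_i+C)$ (Zimmert and Seldin, 2021). We determine how close small space can come to this bound when the corruption does not depend on the algorithm's coins.

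**Our techniques.** We scan the arms repeatedly and give each a sequential test against a threshold. Such a test is cheap to spoil if its starting time is known, so we must hide when the best arm is tested. Drawing arms independently hides this, but covers the best arm reliably only after too many repetitions. A pseudorandom permutation covers every arm once. However, tests have variable lengths, and an adversary who influences those lengths can interfere with the schedule.

We therefore run two processes side by side. A *pilot* tests independently drawn arms and alone sets the threshold and the pace. A *scanner* follows a pairwise independent permutation and starts a test only when the pilot does. The scanner's expected testing time is then at most the pilot's, which we control directly. This suffices for the scanner to reach the best arm at a hidden time.

**Theorem 1.1.** *For every $\gamma\in(0,1]$ there is a randomized algorithm that uses $O(1)$ words, does not know $T$, $C$ or the gaps, and for all $T\ge4$ has regret*
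$$O\Big(\frac1\gamma\sum_{i\ne*}\frac{\log T}{\Delta_i}+C\log^\gamma T\Big).$$

At $C=0$ this is the UCB bound. It improves both main theorems of Liau et al., and shows that their conjecture fails for randomized algorithms. Scanning more often lowers the coefficient of $C$.

**Theorem 1.2.** *In the same setting, for every $\kappa\ge2$ there is an $O(1)$-word algorithm with regret*
$$O\Big(\sum_{i\ne*}\frac{\log T}{\Delta_i}\Big(1+\frac{\log\log(4/\Delta_i)}{\log\kappa}\Big)+\kappa C\Big).$$

The iterated logarithm is necessary. A robust algorithm must keep revisiting the nearly optimal arms. If it cannot remember which arms these are, it must find them again each time.

**Theorem 1.3.** *Fix $\alpha\in(0,1)$. Let $K$ be sufficiently large, $T\ge K^6$ and $2\le\kappa\le\log T$. Suppose an algorithm with at most $K^{1-\alpha}$ bits has regret at most*
$$\rho\sum_{i\ne*}\frac{\log T}{\Delta_i}+\kappa C$$
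*on every obliviously corrupted Bernoulli instance with $\Delta\ge1/K$. Then $\rho=\Omega(\log\log K/\log\kappa)$.*

Consider this class of instances with $T\ge K^6$ polynomial in $K$ and $2\le\kappa\le\log K$. The best $\rho$ is then $\Theta(\log\log K/\log\kappa)$ for every space bound from $O(1)$ words to $K^{1-\alpha}$ bits. In particular, $\rho=O(1)$ forces $\kappa\ge\log^{\Omega(1)}T$, as in Theorem 1.1.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 analyzes the algorithm for known $T$, Section 5 proves the lower bound, and Section 6 removes the knowledge of $T$.

## 2 Related Works

Logarithmic regret is necessary even with unlimited space (Lai and Robbins, 1985). The closest work to ours is Liau et al. (2018), from which we take the plan of repeated scans with early rejection against a benchmark. Chaudhuri and Kalyanakrishnan (2020) studied bounded arm memory, and Assadi and Wang (2020) found the best arm in a stream by challenging one stored arm. Agarwal et al. (2022) studied the number of passes, obtaining $O(\sum_i\log^2T/\Delta_i)$ with $O(1)$ words. Huang et al. (2026) traded space against batches. These works assume i.i.d. rewards.

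Lykouris et al. (2018) introduced corrupted stochastic bandits. Gupta et al. (2019) obtained an additive term $O(KC)$, and we follow them in never rejecting an arm permanently. Zimmert and Seldin (2021) and Hu and Chen (2025) obtain $O(C)$. These algorithms tolerate adaptive adversaries but use $\Omega(K)$ space. For adversarial rewards, Brukhim et al. (2026) obtain regret $\tilde O(K^{1/3}T^{2/3})$ in polylogarithmic space. Oblivious adversaries are the usual setting at such small space, since adaptive ones force polynomial space already for prediction with experts (Peng and Rubinstein, 2023).

Our tests use an iterated-logarithm boundary, as in Jamieson et al. (2014), and our outer loop backtracks in the spirit of Feige et al. (1994). Lemma 5.1 is a version of the lower bounds of Farrell (1964) and Chen and Li (2015). Lemma 5.2 combines a direct-product argument (compare Drucker, 2012) with a union bound over memory states, following Borodin and Cook (1982). Huang et al. (2026) also combine a one-arm change of measure with a memory bottleneck.

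## 3 Preliminary

**Notations.** We write $\log$ for the base-2 logarithm, and $x\lesssim y$ when $x\le cy$ for an absolute constant $c$. As in Liau et al., a word has $O(\log(KT))$ bits and a reward occupies $O(1)$ words. Fresh random bits are free, but bits that are reused must be stored.

### 3.1 Problem Formulations

**Definition 3.1.** An *obliviously corrupted bandit* consists of means $\mu_1,\dots,\mu_K\in[0,1]$ and a random sequence of reward vectors $Y_1,Y_2,\ldots\in[0,1]^K$ that is independent of the algorithm's coins. At step $t$ the algorithm pulls $I_t$ and sees $Y_{I_t,t}$. Put
$$m_{i,t}=\mathbb E[Y_{i,t}\mid Y_1,\dots,Y_{t-1}],\qquad c_t=\max_i|m_{i,t}-\mu_i|,\qquad C=\mathbb E\sum_{t\le T}c_t .$$
The *regret* is $\overline\Psi_T=\mathbb E\sum_{t\le T}\Delta_{I_t}$, where $\Delta_i=\mu_*-\mu_i$.

For i.i.d. rewards, $C=0$ and $\overline\Psi_T$ is the usual pseudo-regret. The definition also covers an adversary who watches i.i.d. vectors $X_t$ arrive and changes each into $Y_t$ without seeing the pulls. In that case $C\le\mathbb E\sum_t\|Y_t-X_t\|_\infty$.

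### 3.2 Concentration Inequalities

**Fact 3.2 (Maximal Azuma–Hoeffding inequality).** *Let $U_1,U_2,\ldots\in[0,2]$ be adapted to $(\mathcal F_t)$, and let $\xi_n=\sum_{t\le n}(U_t-\mathbb E[U_t\mid\mathcal F_{t-1}])$. For $u>0$, we have $\Pr[\max_{k\le n}\xi_k\ge u]\le\exp(-u^2/(2n))$. The same holds for $-\xi$.*

We also need the one-sided Hardy–Littlewood inequality. Fix an interval of steps with $\sum_t c_t=\Gamma$. Call a step *$z$-dense* if it begins a subinterval on which the average of $c_t$ exceeds $z$.

**Fact 3.3.** *For $z>0$, at most $\Gamma/z$ steps are $z$-dense.*

*Proof.* Take the first dense step and a subinterval witnessing it, then repeat after that subinterval. The chosen subintervals are disjoint and cover all dense steps. Each has length at most its corruption divided by $z$. ∎

## 4 PilotScan with known T

**Theorem 4.1.** *Let $T\ge4$ be known, let $2\le\kappa\le\log T$, and put $\lambda_i=\log\log(4\min\{T,1/\Delta_i\})$. Algorithm 1 uses $O(1)$ words and has regret*
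$$O\Big(\sum_{i\ne*}\frac{\log T}{\Delta_i}\Big(1+\frac{\lambda_i}{\log\kappa}\Big)+\kappa C\Big).$$

Let $g$ be the least power of two that is at least $\max\{g_0,\kappa^{1/100}\}$. The absolute constant $g_0\ge16$ is chosen at the end of the proof, and constants hidden by $\lesssim$ do not depend on it. Put $\ell(n)=\ln(g\log(4n))$, and let $f(n)$ be an integer between $8\sqrt{n\ell(n)}$ and $9\sqrt{n\ell(n)}$.

The algorithm works in passes. A pass has a *leader* $a$, a precision $\epsilon$ and a scale $L$. We write $N=L/g^{15}$.

There are two *lanes*, the pilot and the scanner, each holding at most one arm. A fresh fair coin gives each step to one lane. That lane pulls its arm, or the leader if it is idle. For a given lane and arm $i$, let $U_t=2Y_{i,t}$ if step $t$ goes to that lane, and $U_t=0$ otherwise. Given the past, $U_t$ has mean $m_{i,t}$. A lane has two activities.

- A *measurement* of $i$ holds $i$ for $N$ steps and returns the average of $U_t$.
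- A *trial* of $i$ against $\theta$ holds $i$ for up to $N$ steps. It *fails*, and stops, after the first $n\le N$ at which the running sum of $U_t-\theta$ is below $-f(n)$. Otherwise it *survives*.

Let $Q$ be the least power of two with $Q\ge K$, and identify $\{0,\dots,Q-1\}$ with the field $\mathbb F_Q$. We use $K$ of its elements as arms. The others are dummies, whose trials fail in zero steps.

> **Algorithm 1: PilotScan$(K,T,\kappa)$**
>
> Start with any leader $a$ and $\epsilon=L=1$. Until time $T$, run Pass$(a,\epsilon,L)$ and update:
>
> - if it returns an arm $b$, set $(a,\epsilon,L)\leftarrow(b,\ \epsilon/g^2,\ gL)$;
> - if it aborts, set $(\epsilon,L)\leftarrow(g^3\epsilon,\ L/g)$.
>
> **Pass$(a,\epsilon,L)$** always lasts $2L$ steps. Unused steps pull $a$.
>
> 1. If $\epsilon\ge1$, return $a$. Otherwise, if $L<Q$ or $N\epsilon^2<g$, abort.
> 2. The pilot measures $a$. Call the result $\theta_0$, set $\theta\leftarrow\theta_0$, and let $t_0$ be the next step.
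> 3. Put $w=L/Q$. Draw $o\in\{0,\dots,w-1\}$, $h_1\in\mathbb F_Q\setminus\{0\}$ and $h_0\in\mathbb F_Q$ uniformly and independently. Let $\pi(k)=h_1k+h_0$. For $0\le k<Q$, *slot* $k$ is step $t_0+o+kw$.
> 4. If the pilot is idle at the start of slot $k$, the slot is *open*. The pilot then starts a trial of a fresh uniform element of $\mathbb F_Q$, and the scanner, if idle, starts a trial of $\pi(k)$. Each trial uses the value of $\theta$ at its start.
> 5. When a scanner trial survives, the scanner measures that arm.
> 6. A *level* is a period in which $\theta$ is constant. Suppose a pilot trial ends and the pilot's trials in this level total at least $N$ steps. The pilot then measures the arm it held at a uniformly random one of the first $N$ of those steps. If the result is below $\theta-2\epsilon$, or this is level number $g^4$, abort. Otherwise set $\theta\leftarrow\theta+\epsilon$.
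> 7. After an abort no slot is open, and the scanner finishes its work. If there was no abort, return the arm with the largest measurement in the pass.

All work ends within $L+3N\le2L$ steps. The random index in line 6 is drawn when the level begins, so only one arm has to be remembered for it.

Both $\epsilon$ and $L$ are integer powers of $g$, and **either update multiplies $\epsilon^2L^5$ by $g$**. Hence no pair $(\epsilon,L)$ occurs twice. Only passes with $\epsilon<1$ abort, so $\epsilon\le g^2$, which also gives $L\ge1$. The scale grows only after a finished pass, so $L\le gT$. Therefore
$$\text{the number of passes is at most }10+5\log T/\log g. \tag{1}$$
Also $\epsilon\ge L^{-5/2}$, so every stored number fits in $O(1)$ words. The algorithm stores a constant number of arms, counters, sums and field elements, and one polynomial defining $\mathbb F_Q$. This proves the space bound.

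For the analysis, let the last pass finish on uncorrupted rewards after time $T$. This can only increase the regret. Define
$$\phi(x)=\min\{x,\ x^3/\Delta^2\},\qquad W(\epsilon)=\sum_{i=1}^K\frac1{\max\{\Delta_i,\epsilon\}^2},\qquad H=\sum_{i\ne*}\frac1{\Delta_i}.$$
The function $\phi$ lets us use the fact that a gap smaller than $\Delta$ is zero. It is increasing, $\phi(x)\le x$, and $\phi(\Delta_i)=\Delta_i$ for every arm. For $r\ge1$ it satisfies $r\phi(x)\le\phi(rx)\le r^3\phi(x)$.

The *noise* $\xi_n$ of an activity is the sum of $U_t-m_{i,t}$ over the $n$ steps from its start.

**Lemma 4.2.** *Condition on the history at the start of a trial of arm $i$ against $\theta$. Let $\tau$ be its length and $\Gamma'$ the sum of $c_t$ over its steps.*

1. *With probability at least $1-g^{-16}$, $\xi_n\ge-f(n)$ for all $n$.*
2. *If $\theta-\mu_i\ge d$ with $0<d\le1$, then $\mathbb E\tau\lesssim \ell(\min\{T,d^{-2}\})/d^2+\mathbb E\Gamma'/d$.*

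*Proof.* By Fact 3.2, a violation with $2^k\le n<2^{k+1}$ has probability at most $\exp(-16\ell(2^k))=(g(k+2))^{-16}$. Summing over $k\ge0$ proves the first claim.

Every $1\le n<\tau$ satisfies $nd\le\Gamma'+\xi_n+f(n)$, so one of these three terms is at least $nd/3$. The first is that large for at most $3\Gamma'/d$ values of $n$. For the second, the expected number of values is at most $\sum_n\exp(-nd^2/18)\le18/d^2$.

The third requires $v:=nd^2\le729\,\ell(n)$. Since $n\le N\le T$, this gives $v\lesssim\ell(T)$. For $v\ge1$ we also have $\ell(n)\le\ell(d^{-2})+\ln v$, which gives $v\lesssim\ell(d^{-2})$. ∎

The next four lemmas concern one pass, conditioned on the history at its start. Let $\Gamma$ be the sum of $c_t$ over the pass, and let $B=\Gamma/N$.

Suppose the pass gets beyond line 1, and let $M$ be the largest value of $|\xi_N|/N$ among its measurements. Every measurement is within $M+B$ of the true mean. There are at most $4g^{15}$ measurements and $N\epsilon^2\ge g$. Thus Fact 3.2 gives $\Pr[M\ge j\epsilon/2]\le8g^{15}\exp(-j^2g/8)$ for $j\ge1$. Using $\phi(j\epsilon)\le j^3\phi(\epsilon)$, we obtain
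$$\Pr[M>\epsilon/2]\lesssim g^{-11},\qquad \mathbb E\big[\phi(M)\mathbf 1_{M>\epsilon}\big]\lesssim g^{-11}\phi(\epsilon). \tag{2}$$

**Lemma 4.3.** *In a pass that gets beyond line 1, the probability that there is neither an abort nor a scanner trial of arm $*$ is at most $11g^{-11}$.*

*Proof.* Let $k^*=\pi^{-1}(*)$. The event requires one of the lanes to be busy at the start of slot $k^*$.

Condition on all reward vectors, all lane coins, the offset $o$ and the pilot's random draws. These determine everything the pilot does, because the scanner affects neither the rewards nor $\theta$. They are independent of $\pi$.

In each level the pilot spends at most $2N$ steps on trials and $N$ on a measurement. A busy period of length $\tau$ that starts at a slot covers at most $\tau/w$ later slots. So the pilot is busy at no more than $3g^4N/w=3g^{-11}Q$ slots. As $k^*$ is uniform, this case has probability at most $3g^{-11}$.

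For an open slot $k$ and an element $i$, let $\tau(k,i)$ be the length that a scanner trial of $i$ would have if started there. This is fixed by our conditioning. If the scanner is busy at slot $k^*$, then some open slot $k$ satisfies
$$0<(k^*-k)w<2\tau(k,\pi(k)).$$
The factor 2 allows for a measurement after a surviving trial. For $k\ne k'$, the pair $(\pi(k),\pi(k'))$ is uniform among pairs of distinct elements. A union bound shows that this case has conditional probability at most
$$\sum_{k\text{ open}}\sum_i\frac{2\tau(k,i)}{w}\cdot\frac1{Q(Q-1)}\ \le\ \frac4L\sum_{k\text{ open}}\frac1Q\sum_i\tau(k,i). \tag{3}$$

To take the expectation of the $k$-th term, condition only on all reward vectors, on $o$, and on the lane coins and pilot draws before slot $k$. These determine $\theta$ and whether the slot is open. Flipping all remaining lane coins preserves their law and turns $\tau(k,i)$ into the length of a pilot trial of $i$. Moreover, the pilot's element is uniform.

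The double sum on the right of (3) therefore has the same expectation as the pilot's total trial time, which is at most $2g^4N$. So (3) has expectation at most $8g^{-11}$. ∎

**Lemma 4.4.** *Let $\mathcal E$ be the event that the pass returns an arm $b$ with $\Delta_b>g\epsilon$. Then*
$$\mathbb E[\Delta_b\mathbf 1_{\mathcal E}]\lesssim g^{-11}\big(\Delta_a+\phi(\epsilon)\big)+g^{15}\,\mathbb E\Gamma/L .$$

*Proof.* The event is empty if the pass stops at line 1. Otherwise, let $F$ be the event that there is no abort, and the scanner's trial of $*$ either does not start or has $\xi_n<-f(n)$ for some $n$. By Lemmas 4.2 and 4.3, $\Pr[F]\lesssim g^{-11}$.

The step $t^*=t_0+o+k^*w$ is uniform among $L$ steps and independent of the rewards and of $\theta_0$. Put $z_j=\mu_*-\theta_0-j\epsilon$ for $0\le j<g^4$, and define
$$\zeta=\sum_{j:\,z_j>0}z_j\,\mathbf 1[t^*\text{ is }z_j\text{-dense in the pass}].$$
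Fact 3.3 gives $\mathbb E\zeta\le g^4\,\mathbb E\Gamma/L$. We claim that any returned arm satisfies
$$\Delta_b\le3\epsilon+2(M+B)+\Delta_a\mathbf 1_F+\zeta. \tag{4}$$

The leader is always measured, so $\Delta_b\le\Delta_a+2(M+B)$. This proves (4) on $F$. If the scanner's trial of $*$ survives, then $*$ is measured and $\Delta_b\le2(M+B)$.

In the remaining case, that trial fails after $n$ steps against some threshold $\mu_*-z_j$, although $\xi_n\ge-f(n)$. The corruption in those steps must exceed $nz_j$, so $z_j\le\zeta$. By lines 2 and 6, some measurement is at least $\mu_*-z_j-3\epsilon$. Hence $\Delta_b\le\zeta+3\epsilon+M+B$, which proves (4).

On $\mathcal E$ we have $5\epsilon\le\Delta_b/2$, so (4) gives
$$\Delta_b\le12\max\{M\mathbf 1_{M>\epsilon},\ B,\ \Delta_a\mathbf 1_F,\ \zeta\}.$$
Applying $\phi$ yields $\Delta_b\lesssim\phi(M)\mathbf 1_{M>\epsilon}+B+\Delta_a\mathbf 1_F+\zeta$. Take expectations and use (2). ∎

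Call a pass *sound* if $\Delta_a\le g^3\epsilon$, and *long* if $L\ge g^{30}\ell(T)W(\epsilon)$.

**Lemma 4.5.** *A sound and long pass aborts with probability $\lesssim g^{-9}+g^{15}\,\mathbb E\Gamma/(\epsilon L)$.*

*Proof.* We may assume $\epsilon<1$. Since $W(\epsilon)\ge\max\{K,\epsilon^{-2}\}$, line 1 does not abort. By (2) and Markov's inequality,
$$\Pr[M+B>\epsilon]\lesssim g^{-11}+\mathbb EB/\epsilon .$$

Suppose $M+B\le\epsilon$. Then the event $G=\{\theta_0\ge\mu_*-(g^3+1)\epsilon\}$ holds. The threshold is raised only from values at most $\mu_*+3\epsilon$, so there are at most $g^3+6<g^4$ levels. An abort therefore requires line 6 to select an arm from a *low* trial, meaning one with $\mu_i<\theta-\epsilon$.

The index in line 6 is independent of the pilot's trials in its level. So the probability that $G$ holds and a low trial is selected is at most
$$\frac1N\,\mathbb E[\mathbf 1_G\cdot\text{total length of low pilot trials}].$$

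The event $G$ is decided before any trial starts. On $G$, a low trial of $i$ has $\theta-\mu_i\ge\max\{\epsilon,\Delta_i/(4g^3)\}$. Each arm has at most one pilot trial in expectation, and pilot trials are disjoint in time. By Lemma 4.2, the last display is
$$\lesssim\frac{g^6\ell(T)W(\epsilon)+\mathbb E\Gamma/\epsilon}{N}\le g^{-9}+\frac{g^{15}\,\mathbb E\Gamma}{\epsilon L}.\qquad∎$$

**Lemma 4.6.** *The expected regret of any pass is*
$$\lesssim L\big(\Delta_a+\phi(\epsilon)\big)+g^{15}\,\mathbb E\Gamma+\sum_{i\ne*}\frac{\log g+\lambda_i}{\Delta_i}.$$

*Proof.* Pulls of the leader cost at most $2L\Delta_a$, which settles passes that stop at line 1.

Otherwise, call $i\ne*$ *far* if $\theta_0-\mu_i\ge\Delta_i/2$. Any other arm has $\Delta_i\le2(\Delta_a+M+B)$, and applying $\phi$ gives $\Delta_i\lesssim\Delta_a+\phi(M)+B$. By (2), these arms contribute at most the first two terms of the bound.

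After line 2, charge $\Delta_i$ for each step in which a lane holds a far arm $i$. By Lemma 4.2 with $d=\Delta_i/2$, a trial of $i$ has expected charge $\lesssim(\log g+\lambda_i)/\Delta_i+\mathbb E\Gamma'$. Each arm has at most two trials in expectation, and the values $\Gamma'$ sum to at most $2\Gamma$.

Measurements at most double the expected charge. A scanner measurement has the same charge as the surviving trial before it. A pilot measurement, averaged over its random index, has the charge of the pilot's first $N$ trial steps in that level. ∎

*Proof of Theorem 4.1.* Summing over passes, define the finite quantities
$$\mathcal X=\mathbb E\sum_{\text{all}}L\phi(\epsilon),\qquad\mathcal Z=\mathbb E\sum_{\text{unsound}}L\Delta_a .$$
A sound pass has $\Delta_a\le\phi(g^3\epsilon)\le g^9\phi(\epsilon)$. Hence
$$\mathbb E\sum L\Delta_a\le g^9\mathcal X+\mathcal Z,\qquad\mathbb E\sum\Gamma\le C. \tag{5}$$

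We first bound $\mathcal Z$. The first pass is sound and returns an arm. Given an unsound pass, consider the last earlier pass that returned an arm $b$, and let $(\epsilon,L)$ be its parameters. Only aborts lie between the two passes. The unsound pass thus has leader $b$ and precision parameter at least $\epsilon/g^2$, which forces $\Delta_b>g\epsilon$.

The scales after this return, up to and including the next pass that returns, are $gL,L,L/g,\dots$. They sum to at most $2gL$. Lemma 4.4 and (5) give
$$\mathcal Z\le2g\,\mathbb E\sum L\Delta_b\mathbf 1_{\mathcal E}\lesssim(\mathcal X+\mathcal Z)/g+g^{16}C. \tag{6}$$

Next we bound $\mathcal X$. The first pass contributes at most $1\le H$. Charge each later term to the preceding pass $(a,\epsilon,L)$. If that pass returns, the charge is $gL\phi(\epsilon/g^2)\le L\phi(\epsilon)/g$. If it aborts, the charge is $(L/g)\phi(g^3\epsilon)\le g^8L\phi(\epsilon)$, and there are three cases.

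- *The pass is unsound.* Then $\phi(g^3\epsilon)\le\Delta_a$, so these charges total at most $\mathcal Z/g$ in expectation.
- *The pass is sound and long.* By Lemma 4.5, the expected charge is $\lesssim L\phi(\epsilon)/g+g^{23}\,\mathbb E\Gamma$.
- *The pass is sound and not long.* No pair $(\epsilon,L)$ repeats. Summing a geometric series in $L$, these charges total at most $2g^{38}\ell(T)\sum_\epsilon\phi(\epsilon)W(\epsilon)$, where $\epsilon$ ranges over negative powers of two.

To bound the last sum, let $d_i=\max\{\Delta_i,\Delta\}$. The term of arm $i$ in $\phi(\epsilon)W(\epsilon)$ is at most $1/\epsilon$ when $\epsilon\ge d_i$, and at most $\epsilon/d_i^2$ otherwise. So the sum is at most $\sum_i4/d_i\le8H$. Altogether,
$$\mathcal X\lesssim(\mathcal X+\mathcal Z)/g+g^{38}\ell(T)H+g^{23}C. \tag{7}$$

Add (6) and (7), and choose $g_0$ large enough to absorb the terms $(\mathcal X+\mathcal Z)/g$. This gives $\mathcal X+\mathcal Z\lesssim g^{38}\ell(T)H+g^{23}C$. Lemma 4.6, (1) and (5) now yield
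$$\overline\Psi_T\lesssim g^{47}\ell(T)H+g^{32}C+\Big(1+\frac{\log T}{\log g}\Big)\sum_{i\ne*}\frac{\log g+\lambda_i}{\Delta_i}.$$
Since $g=\Theta(\kappa^{1/100})$ and $2\le\kappa\le\log T$, we have $g^{47}\ell(T)=O(\log T)$, $g^{32}=O(\kappa)$ and $\log g=\Theta(\log\kappa)$. The theorem follows. ∎

## 5 Lower Bound for Sublinear Space

We prove Theorem 1.3. The algorithm carries $S\le K^{1-\alpha}$ bits between steps. It may know $T$, read a clock, toss fresh coins and compute without limit within a step. We may assume $S\ge1$ and $\rho\le\log K$. All $o(1)$ terms are as $K\to\infty$.

Let $J$ be the largest integer with $J^J\le K^{\alpha/4}$, so that $\ln J\sim\ln\ln K$. Put $u_0=0$ and, for $1\le j\le J$,
$$\delta_j=J^{-j},\qquad\Sigma=\sum_{r=1}^J\delta_r\le1,\qquad p_j=\frac{\delta_j}{\Sigma},\qquad u_j=\Big\lfloor\frac{\ln J}{10\delta_j^2}\Big\rfloor .$$

Consider the following random uncorrupted instance. Arm $K$ is Bernoulli$(1/2)$. Each of the other $k=K-1$ arms independently receives a *type* $V_i$, equal to $j$ with probability $p_j$, and is Bernoulli$(1/2-\delta_{V_i})$. Every type contributes equally to
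$$\mathbb E\sum_{i\ne*}\frac1{\Delta_i}=\frac{kJ}{\Sigma}. \tag{8}$$

For an arm of type $v$ that is pulled $n$ times, define
$$\mathrm{gain}(v,n)=\frac{\mathbf 1[v=J,\ n>u_{J-1}]}{p_J},\qquad\mathrm{cost}(v,n)=\frac{\mathbf 1[v<J,\ n>u_v]}{(J-1)p_v},$$
and let $\psi=\mathrm{gain}-\mathrm{cost}$. We show that in small space the gain cannot much exceed the cost, and that robustness forces a large gain.

**Lemma 5.1.** *There is $\eta=o(1)$ such that every rule that samples one arm of random type $V$, and stops after $\tau\le T$ samples, satisfies $\mathbb E\psi(V,\tau)\le\eta$.*

*Proof.* Write $P_j$ for probability under type $j$. Then
$$\mathbb E\psi=P_J[\tau>u_{J-1}]-\frac1{J-1}\sum_{j<J}P_j[\tau>u_j].$$
The $\chi^2$-divergence of one sample under $P_j$ from one under $P_J$ is $(\delta_j-\delta_J)^2/(1/4-\delta_J^2)\le5\delta_j^2$. So the likelihood ratio of $u$ samples has second moment at most $\exp(5u\delta_j^2)$ under $P_J$.

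For $u=u_{j-1}$ this bound is $1+o(1)$, uniformly in $j$. The event $\{\tau>u_{j-1}\}$ depends only on that many samples, so
$$P_j[\tau>u_{j-1}]\ge P_J[\tau>u_{j-1}]-o(1)\ge P_J[\tau>u_{J-1}]-o(1).$$

For $u=u_j$ the bound is at most $\sqrt J$. Put $q_j=P_J[u_{j-1}<\tau\le u_j]$. By Cauchy–Schwarz,
$$P_j[u_{j-1}<\tau\le u_j]\le J^{1/4}\sqrt{q_j}.$$
Since $\sum_jq_j\le1$, the right side has average at most $J^{1/4}/\sqrt{J-1}=o(1)$ over $j<J$. Subtract the last display from the previous one and average over $j<J$. ∎

**Lemma 5.2.** *Fix a window of consecutive steps, and let $\tau_i$ count the pulls of arm $i$ in it. Then $\mathbb E\sum_{i\le k}\psi(V_i,\tau_i)\le o(k)$.*

*Proof.* Let $\nu>0$. Since $|\psi|\le1/p_J$, Lemma 5.1 and Hoeffding's lemma show that every one-arm rule satisfies
$$\mathbb E\exp(\nu\psi)\le A:=\exp\big(\nu\eta+\nu^2/(2p_J^2)\big).$$

For a sequence $y$ of at most $T$ samples from one arm, let $\Phi(y)$ be the largest value of $\mathbb E[\exp(\nu\psi(V,\tau))\mid y]$ over rules that continue from $y$ and stop by $T$ samples. Then $\Phi(\emptyset)\le A$. Stopping at once and sampling once more are both options, so
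$$\Phi(y)\ge\mathbb E[\exp(\nu\psi(V,|y|))\mid y],\qquad\Phi(y)\ge\mathbb E[\Phi(y,\text{next sample})\mid y],$$
the second for $|y|<T$.

Run the algorithm through the window from a fixed memory state $s$. Let $y_i$ be the samples of arm $i$ seen so far in the window. Given these observations the types remain independent, and the posterior of $V_i$ depends only on $y_i$. By the second inequality, $\prod_i\Phi(y_i)$ is a supermartingale. By the first,
$$\mathbb E_s\exp\Big(\nu\sum_i\psi(V_i,\tau_i)\Big)\le A^k .$$

In the real run the starting state depends on the types. But given the types and the state $s$, the window has the same law as the run from $s$ with those types. Bounding the conditional probability of each state by 1 gives
$$\mathbb E\exp\Big(\nu\sum_i\psi(V_i,\tau_i)\Big)\le2^SA^k.$$
Jensen's inequality with $\nu=p_J\sqrt{2S/k}$ yields $\mathbb E\sum_i\psi\le k\eta+\sqrt{2kS}/p_J$. This is $o(k)$, because $p_J\ge K^{-\alpha/4}$ and $S\le K^{1-\alpha}$. ∎

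**Lemma 5.3.** *Let the window be $(t,\lceil32\kappa\rceil t]\subseteq[1,T]$, for an integer $t\ge\sqrt T$. For every fixed choice of types, each arm $i$ of type $J$ has $\Pr[\tau_i>u_{J-1}]\ge3/4$.*

*Proof.* Form a second instance by raising the true mean of $i$ to $1/2+\delta_J$. Corrupt it so that arm $i$ is still Bernoulli$(1/2-\delta_J)$ during the first $t$ steps. Then $C=2\delta_Jt$, and every other arm has gap at least $\delta_J\ge1/K$.

By the assumed regret bound, the expected number of pulls of other arms in this instance is at most
$$\rho K\delta_J^{-2}\log T+2\kappa t\le T^{1/4}\log^2T+2\kappa t\le3\kappa t .$$
We have $u_{J-1}\le\delta_J^{-2}\le t$. So $\tau_i\le u_{J-1}$ implies at least $30\kappa t$ pulls of other arms, which has probability at most $1/10$.

The two instances differ only in the rewards of $i$ after step $t$. Among these, only the first $u_{J-1}$ observed rewards affect whether $\tau_i>u_{J-1}$. Each has $\chi^2$-divergence at most $20\delta_J^2$, and $u_{J-1}\delta_J^2=o(1)$. Hence the probability of this event differs by $o(1)$ between the instances. ∎

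*Proof of Theorem 1.3.* Take a window as in Lemma 5.3. Its expected total gain is at least $3k/4$, so by Lemma 5.2 its expected total cost is at least $k/2$.

An arm of type $j<J$ with $\tau_i>u_j$ causes regret at least $\ln J/(10\delta_j)$. This equals its cost multiplied by $(J-1)\ln J/(10\Sigma)$. The expected regret in the window is therefore at least
$$\frac{k(J-1)\ln J}{20\,\Sigma}.$$

There are $\Omega(\log T/\log\kappa)$ disjoint such windows between $\sqrt T$ and $T$. On the other hand, (8) and the assumed bound with $C=0$ limit the total expected regret to $\rho\,(kJ/\Sigma)\log T$. Thus $\rho\gtrsim\ln J/\log\kappa\gtrsim\log\log K/\log\kappa$. ∎

## 6 Unknown Horizon T

We use the squaring schedule of Auer and Ortner (2010), as Liau et al. do.

> **Algorithm 2.** For $l=1,2,\dots$, run PilotScan$(K,T_l,\kappa_l)$ from scratch for $T_l=2^{2^l}$ steps.

*Proof of Theorems 1.1 and 1.2.* Every run started by time $T$ has $T_l\le T^2$. So the space is $O(1)$ words, and $\sum_l\log T_l\le4\log T$. Complete the last run with uncorrupted rewards. Theorem 4.1 applies to each run conditionally on the past, and the expected corruptions of the runs sum to $C$. In run $l$ we have $\lambda_i\le\log\log(4T_l)\le2l$.

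For Theorem 1.1, take $\kappa_l=\max\{2,2^{\gamma l}\}$. Then $\lambda_i/\log\kappa_l\le2/\gamma$ and $\kappa_l=O(\log^\gamma T)$.

For Theorem 1.2, take $\kappa_l=\min\{\kappa,2^l\}$. Then $\lambda_i/\log\kappa_l\le2+\log\log(4/\Delta_i)/\log\kappa$.

In both cases, summing over the runs gives the stated bound. ∎

## 7 Conclusion

Constant space suffices for the UCB regret bound together with an almost linear dependence on oblivious corruption. An exactly linear dependence costs an iterated logarithm in the stochastic term, and $K^{1-\alpha}$ bits do not reduce this cost. The lower bound is a worst-case statement, and the best trade-off for each individual gap vector is left open. Our constants are large, and we have not tried to optimize them.

## References

- A. Agarwal, S. Khanna, P. Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. COLT, 2022.
- S. Assadi, C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. STOC, 2020.
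- P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
- P. Auer, R. Ortner. UCB revisited: improved regret bounds for the stochastic multi-armed bandit problem. *Period. Math. Hungar.*, 2010.
- A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.*, 1982.
- N. Brukhim, N. Cesa-Bianchi, C. Ciliberto. Lookahead identification in adversarial bandits: accuracy and memory bounds. arXiv:2603.00803, 2026.
- A. R. Chaudhuri, S. Kalyanakrishnan. Regret minimisation in multi-armed bandits using bounded arm memory. AAAI, 2020.
- L. Chen, J. Li. On the optimal sample complexity for best arm identification. arXiv preprint, 2015.
- A. Drucker. Improved direct product theorems for randomized query complexity. *Comput. Complexity*, 2012.
- R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 1964.
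- U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.
- A. Gupta, T. Koren, K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT, 2019.
- Z. Hu, C. Chen. A near-optimal, scalable and parallelizable framework for stochastic bandits robust to adversarial corruptions and beyond. NeurIPS, 2025.
- R. Huang, Z. Lyu, X. Zhu, Z. Huang. Few batches or little memory, but not both: simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742, 2026.
- K. Jamieson, M. Malloy, R. Nowak, S. Bubeck. lil' UCB: an optimal exploration algorithm for multi-armed bandits. COLT, 2014.
- T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- D. Liau, E. Price, Z. Song, G. Yang. Stochastic multi-armed bandits in constant space. AISTATS, 2018. arXiv:1712.09007.
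- T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.
- B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. FOCS, 2023.
- J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.
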